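# Universal chi-square oracle inequalities for diagonal quadratic functionals

Claude

*Autonomous unpublished manuscript*

We consider estimation of $\sum a_i\theta_i^2$, with all $a_i>0$, from a Gaussian vector with mean $\theta$ and known spherical covariance. The *envelope risk* of an estimator at $\theta$ is its largest mean squared error on the rectangle $\{|u_i|\le|\theta_i|\}$. For every estimator there is a sum of soft thresholded chi-square statistics, on blocks chosen from a split of the data, whose risk is everywhere at most an absolute constant times this envelope. We determine, up to constants, which envelopes are attainable. We also show that the best envelope in any finite list of estimators can be mimicked within a logarithmic factor of optimal order. The main step is that, on any solid orthosymmetric set, the ability to detect a signal implies the ability to locate its energy. The blocks come from an existence argument, not an efficient algorithm.

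AMS subject classifications: 62C20, 62C07, 62G05, 62G10.
Keywords and phrases: Quadratic functionals, Adaptive estimation, Block thresholding, Signal detection, Reverse hypercontractivity.

## 1 Introduction

This paper asks whether thresholding of chi-square statistics is all that is needed to estimate a quadratic functional. For the mean vector itself, coordinatewise thresholding is nearly optimal on every solid orthosymmetric set (Donoho, 1993; Donoho and Johnstone, 1994). For the squared length, Johnstone (2001) showed that a thresholded chi-square mimics the better of two rules, zero and the unbiased estimate. One such threshold on each wavelet level then adapts optimally over Hölder classes. Other classes have needed other estimators, each with its own analysis.

We show that Johnstone's estimator becomes universal once its blocks are chosen from the data. The setting is a Gaussian vector with known noise level and a functional $\sum a_i\theta_i^2$ with $a_i>0$. Competitors are arbitrary, and are judged at $\theta$ by their worst risk on the rectangle with corner $\theta$. Section 2 gives three results.

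- Every estimator is matched by a block threshold estimator, at all $\theta$ simultaneously and up to an absolute constant.
- There is a necessary and sufficient condition, up to constants, for a monotone risk bound to be attainable. This settles which rates can be achieved together over any family of solid orthosymmetric sets.
- An oracle inequality holds with any finite list of estimators in place of Johnstone's two.

All three rest on a selection theorem. At unit noise, suppose that signals of squared length $\Delta$ in a solid orthosymmetric set can be detected. Then one can pick $O(\Delta^2)$ coordinates that hold all but $O(\Delta)$ of the energy of the signal. No convexity or permutation symmetry is assumed.

Section 3 gives lower bounds, and shows that fixed blocks can lose a power of the dimension. Section 4 treats $\int f^2$ and compares with earlier work. Section 5 comments on scope. The Appendix proves the selection theorem and the oracle inequality.

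## 2 Estimating a weighted norm of a Gaussian vector

Let $y\sim N_d(\theta,\epsilon^2I)$ and $Q(\theta)=\sum a_i\theta_i^2$ with $a_i>0$. We rescale to $\epsilon=1$, except in Section 4. The letter $c$ denotes a positive absolute constant, which may change from line to line. In particular it does not depend on $d$ or $(a_i)$. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable and $|\cdot|$ for Euclidean length. Estimators may be randomized.

Write $u\preceq\theta$ if $|u_i|\le|\theta_i|$ for all $i$. A nonempty set $\Theta$ is *solid* if $u\preceq\theta\in\Theta$ implies $u\in\Theta$. Such a set is orthosymmetric. A function $r$ is *monotone* if $u\preceq\theta$ implies $r(u)\le r(\theta)$. The *envelope risk* of an estimator $\tilde Q$ is
$$\bar R(\tilde Q,\theta)=\sup_{u\preceq\theta}E_u(\tilde Q-Q(u))^2 .$$

Fix $0<\gamma\le1/2$. With an independent $z\sim N_d(0,I)$, put
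$$y'=y+\sqrt{(1-\gamma)/\gamma}\;z,\qquad y''=y-\sqrt{\gamma/(1-\gamma)}\;z .$$
These are independent observations of $\theta$, with variances $1/\gamma$ and $\sigma^2=1/(1-\gamma)$. A *block threshold estimator* is
$$\hat Q=\sum_{k\ge0}(U_k-2^kT)_+,\qquad U_k=\sum_{i\in B_k}a_i(y_i''^2-\sigma^2),\tag{1}$$
where $T>0$ is a constant and the disjoint sets $B_k$ depend on $y'$ only. We take $\gamma=1/2$ unless stated otherwise.

**Theorem 2.1** *For every estimator $\tilde Q$ there is a block threshold estimator $\hat Q$ such that*
$$E_\theta(\hat Q-Q(\theta))^2\le c\,\bar R(\tilde Q,\theta)\qquad\text{for all }\theta\in\mathbb R^d .$$

Two quantities decide which envelopes can occur. For solid $\Theta$ and $x>0$, let
$$D(\Theta,x)=\sup\Big\{EQ(\theta):\ E\prod_i\cosh(\theta_i\theta_i')\le e^x\Big\}.\tag{2}$$
The supremum is over random vectors $\theta$ with finitely many values in $\Theta$, and $\theta'$ is an independent copy. If the coordinates of $\theta$ are given independent random signs, the expected product in (2) is the second moment of the likelihood ratio against $\theta=0$. So $D$ is the bound obtained from the usual chi-square method in signal detection (Baraud, 2002; Ingster and Suslina, 2003). The second quantity is
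$$\omega(\theta)=\Big(\sum_{|\theta_i|>1}a_i^2\theta_i^2\Big)^{1/2}.$$

**Theorem 2.2** *Let $r:\mathbb R^d\to(0,\infty]$ be monotone with $r(0)<\infty$, and put $\Theta_t=\{r\le t\}$. Consider the conditions*
$$D\big(\Theta_t,\,1+\log(t/r(0))\big)\le Kt\qquad\text{for all }t\ge r(0),\tag{3}$$
$$\omega(\theta)\le Kr(\theta)\qquad\text{for all }\theta.\tag{4}$$

*(i) If some estimator has mean squared error at most $r(\theta)^2$ at every $\theta$, then (3) and (4) hold with $K=3$.*

*(ii) If (3) holds, then for each $\gamma\le1/2$ some block threshold estimator satisfies, for all $\theta$,*
$$\|\hat Q-Q(\theta)\|_2\le\frac{2\,\omega(\theta)}{\sqrt{1-\gamma}}+\frac{cK}{\gamma}\,r(\theta).\tag{5}$$

Theorem 2.1 follows on taking $r^2=\bar R(\tilde Q,\cdot)$. If this vanishes at $0$, then $\tilde Q=0$ almost surely and empty blocks will do. If it is infinite at $0$, there is nothing to prove.

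**Remark.** Let $\Theta^m$ be any family of solid sets, with target root risks $s_m$ bounded away from zero. Put $r(\theta)=\inf\{s_m:\theta\in\Theta^m\}$. Then the targets are attainable together, up to a constant, exactly when (3) and (4) hold up to a constant. Only comparisons with the single point $\theta=0$, and two point bounds, are involved.

### 2.1 Choosing the blocks

**Theorem 2.3** *Let $\Theta$ be solid, $x\ge1$, and $\Delta$ a positive number with $D(\Theta,x)\le\Delta$. There is a set $S=S(y)\subset\{i:xa_i\le\Delta\}$ such that, for every $\theta\in\Theta$,*
$$\Big\|\frac x\Delta\sum_{i\in S}a_i^2+\sum_{i\notin S}a_i\theta_i^2\Big\|_2\le c\Delta .\tag{6}$$

The proof is in the Appendix. Lemma 6.2(c) shows that the hypothesis holds whenever some test of level $e^{-x}/16$ has power at least $1/2$ on $\{\theta\in\Theta:Q\ge\Delta/2\}$. Taking $a_i=1$ and $x=1$ gives the statement in the Introduction.

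**Proof of Theorem 2.2(ii)** Put $t_j=2^jr(0)$, $\Delta_j=Kt_j$ and $x_j=1+j\log2$ for $j\ge0$. Let $S_j$ be the set that Theorem 2.3 gives for $(\Theta_{t_j},x_j,\Delta_j)$, computed from $\sqrt\gamma\,y'$. This vector is an observation of $\sqrt\gamma\,\theta$ at unit noise.

Let $n_j$ be the least integer $n\ge0$ with $x_j\sum_{S_j}a_i^2\le2^n\Delta_j^2$, and give $S_j$ the label $j+n_j$. Let $B_k$ consist of those $i$ for which $k$ is the smallest label of a set containing $i$. Since $x_{j+n}\le(1+n)x_j$ and $\sum_{n\ge0}(1+n)2^{-n}=4$,
$$x_k\sum_{B_k}a_i^2\le4\Delta_k^2,\qquad x_k\max_{B_k}a_i\le\Delta_k .\tag{7}$$
Take $T=36\Delta_0$ in (1), so that the thresholds are $36\Delta_k$. Write $\rho_k=\sum_{B_k}a_i\theta_i^2$.

Fix $\theta$ with $r(\theta)<\infty$. Let $J$ be least with $r(\theta)\le t_J$, so that $\Delta_J\le2Kr(\theta)$. Let $J'$ be the label of $S_J$. Then $S_J\subset\bigcup_{k\le J'}B_k$, and (6) gives
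$$\|\Delta_{J'}\|_2\le c\Delta_J,\qquad \Big\|\sum_{i\notin S_J}a_i\theta_i^2\Big\|_2\le c\Delta_J/\gamma .\tag{8}$$
We now argue conditionally on $y'$.

*Blocks $k\le J'$.* We have $|(U_k-36\Delta_k)_+-U_k|\le36\Delta_k+(U_k)_-$. Since $U_k$ increases stochastically with each $|\theta_i|$, the norm of $(U_k)_-$ is at most the standard deviation of $U_k$ at $\theta=0$. By (7) this is at most $c\Delta_k$. The sum $\sum_{k\le J'}U_k$ has mean $\sum_{k\le J'}\rho_k$ and variance at most $c\Delta_{J'}^2+4\sigma^2\omega(\theta)^2$. So these blocks estimate their total energy with root mean squared error at most $2\sigma\omega(\theta)+c\Delta_{J'}$.

*Blocks $k>J'$.* Apply (11) below to $y''/\sigma$ with $v_i=\sigma^2a_ix_k/(8\Delta_k)$. With (7), it gives
$$P\{U_k-2\rho_k>(36+s)\Delta_k\}\le e^{-4x_k-s/8},\qquad s\ge0 .$$
Hence $0\le(U_k-36\Delta_k)_+\le2\rho_k+\xi_k$, where $\xi_k\ge0$ and $\|\xi_k\|_2\le c\Delta_ke^{-2x_k}\le c2^{-k}\Delta_0$. These blocks and the coordinates in no block therefore contribute an error of at most $\sum_{i\notin S_J}a_i\theta_i^2+\sum_k\xi_k$.

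Add the two bounds and use (8). ∎

### 2.2 Oracle inequalities

**Theorem 2.4** *Let $\tilde Q_1,\dots,\tilde Q_M$ be any estimators with finite risk at $0$, and let $t_0>0$. Put $R_m(\theta)=\bar R(\tilde Q_m,\theta)$ and*
$$L_m=1+\log m+\log_+\big(\sqrt{R_m(0)}/t_0\big).$$
*Some block threshold estimator satisfies, for all $\theta$,*
$$E_\theta(\hat Q-Q(\theta))^2\le c\Big\{t_0^2+\min_m L_mR_m(\theta)\Big\}.\tag{9}$$

The proof is in the Appendix. Take $a_i=1$, $t_0=1$, $\tilde Q_1=0$ and $\tilde Q_2=|y|^2-d$. Up to the constant, (9) is then Corollary 2.1 of Johnstone (2001). Laurent and Massart (2000) proved an inequality of this kind for lists of projection estimators. In (9) nothing is assumed about the form of the estimators or about how they are ordered.

## 3 Lower Bounds

Let $\rho(\theta)$ be the root mean squared error of an estimator $\tilde Q$. Take a random vector as in (2) and give it random signs. By Cauchy–Schwarz, the mean of $\tilde Q$ under the resulting mixture is at most $e^{x/2}\rho(0)$. Hence
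$$D(\Theta,x)\le e^{x/2}\rho(0)+\sup_\Theta\rho .\tag{10}$$
This is a mixture form of the constrained risk argument of Brown and Low (1996) and Efromovich and Low (1996).

**Proof of Theorem 2.2(i)** By (10), the left side of (3) is at most $\sqrt{e\,t\,r(0)}+t\le3t$.

For (4), suppose that $\omega=\omega(\theta)>0$. Put $h_i=a_i\theta_i/\omega$ when $|\theta_i|>1$, and $h_i=0$ otherwise. Then $|h|=1$, $\theta-h\preceq\theta$ and $Q(\theta)-Q(\theta-h)\ge\omega$. The likelihood ratio of $\theta-h$ against $\theta$ has second moment $e$, so $|E_{\theta-h}\tilde Q-Q(\theta)|\le\sqrt e\,r(\theta)$. Therefore $\omega\le(1+\sqrt e)\,r(\theta)$. ∎

Neither logarithm in (9) can be reduced in order. For the second, this is Proposition 3.2 of Johnstone (2001). For the first, take $a_i=1$, $t_0^2=2$ and $\tilde Q_m=y_m^2-1$ for $m\le d$. Let $\Theta$ consist of the vectors with at most one nonzero coordinate and $|\theta|^2\le\log d$. On $\Theta$ we have $\min_mR_m\le2+4\log d$. A spike of height $\sqrt{\log d}$ in a uniformly random position shows that $D(\Theta,\log\frac32)\ge\log d$. By (10), every estimator has risk at least $c\log^2d$ somewhere on $\Theta$.

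The next result shows that the blocks must depend on the data.

**Proposition 3.1** *Let $q$ be prime, index $d=q^2$ coordinates by the affine plane over $\mathbb F_q$, and let $a_i=1$. Let $\Theta$ consist of the vectors supported on some line, with $|\theta|^2\le q$. A block threshold estimator has risk at most $cq\log q$ on $\Theta$. But every estimator $\sum_jg_j(|y_{A_j}|^2)$, built on a fixed partition $(A_j)$, has risk at least $cq^2$ somewhere on $\Theta$.*

**Proof** The first claim is (9), applied with $t_0^2=2q$ to the unbiased estimators on the $q^2+q$ lines.

For the second, let $b_j$ be the size of $A_j$. Call $A_j$ *responsive* if the mean of $g_j$ rises by at least $\sqrt{b_j}/2$ when the noncentrality goes from $0$ to $\sqrt{b_j}$. The chi-square divergence between these two laws is at most $\cosh(b_j^{-1/2})^{b_j}-1<1$. So a responsive block has $\mathrm{Var}_0\,g_j\ge b_j/4$. If responsive blocks cover half of the plane, the variance at $0$ is at least $q^2/8$.

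Suppose they do not. Let $N$ be the number of points that a uniformly random line shares with a set of size $b$. Then $EN=b/q$ and $EN^2\le b/q+b^2/q^2$. So $P(N>0)\ge b/(q+b)\ge\sqrt b/(2q)$. Some line therefore meets unresponsive blocks with $\sum\sqrt{b_j}\ge q/4$. Each term is at most $q$, so a subfamily has its sum in $[q/4,q]$. For each block of this subfamily, put energy $\sqrt{b_j}$ at one of its points on the line. The bias at this $\theta$ differs from the bias at $0$ by at least $q/8$. ∎

## 4 Illustration: Estimation of $\int f^2$

Bickel and Ritov (1988) found the elbow in the rate for $\int f^2$. Donoho and Nussbaum (1990) and Fan (1991) treated quadratically convex classes. Cai and Low (2005) and Collier, Comminges and Tsybakov (2017) treated sparse ones.

Efromovich and Low (1996) found the logarithmic price of adaptation over hyperrectangles. Gayraud and Tribouley (1999) and Johnstone (2001) attained it by thresholding, and Klemelä (2006) studied sharp constants. Cai and Low (2006) obtained matching adaptive bounds over Besov and $\ell_p$ bodies, including $p<2$. These results concern particular scales of classes. We give the corresponding statement for arbitrary solid classes.

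Observe $f$ in white noise of level $\epsilon=n^{-1/2}$, $n\ge3$. Let $\theta$ be its coefficients in a fixed orthonormal basis, so that $Q=\int f^2$ and $a_i=1$. In (2), $\theta_i\theta_i'$ is now multiplied by $n$. We assume that only $d$ coefficients can be nonzero. Since $d$ is arbitrary, any finite family of compact classes can be truncated to this form with an error of at most $1/n$.

**Theorem 4.1** *Let $\Theta^1,\dots,\Theta^M$ be solid subsets of the unit ball of $\mathbb R^d$, with $M\le n^\kappa$. Put $\delta_m=D(\Theta^m,\log n)$.*

*(i) For each $\gamma\le1/2$, one block threshold estimator satisfies, for all $m$ and all $\theta\in\Theta^m$,*
$$\|\hat Q-Q\|_2\le\Big(\frac{4Q}{(1-\gamma)n}\Big)^{1/2}+\frac{c(1+\kappa)}\gamma\Big(\delta_m+\frac1n\Big).$$

*(ii) Let $0<\beta\le1$. An estimator with root risk at most $n^{-\beta}\delta_m$ at $0$ has maximum root risk at least $(\beta-n^{-\beta/2})\delta_m$ on $\Theta^m$.*

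*(iii) $\delta_m^2$ is at most $c\log n$ times the minimax risk on $\Theta^m$.*

**Proof** (i) Put $r(\theta)=\max(1/n,\min\{\delta_m:\theta\in\Theta^m\})$, with $\min\emptyset=\infty$. For $t\ge1$, (3) holds with $K=1$, because $Q\le1$. For $t\le1$ we have $1+\log(t/r(0))\le2\log n$. Lemma 6.2(a),(b) then bound the left side of (3) by
$$t\sum_m w_m\Big(2+\frac{2\log(1/w_m)}{\log n}\Big)\le(2+2\kappa)t ,$$
the supremum being taken over probability vectors $w$. Now use (5).

(ii) Lemma 6.2(a) gives $D(\Theta^m,\beta\log n)\ge\beta\delta_m$. Apply (10).

(iii) Apply Theorem 2.2(i) with $r$ constant on $\Theta^m$ and infinite elsewhere. Then use Lemma 6.2(d). ∎

Thus $\delta_m^2+1/n$ is the rate to be paid on $\Theta^m$ by an estimator that does better, by a power of $n$, at $f=0$. One estimator attains this rate on all the classes, whether or not they are nested. If $\gamma\to0$ and $\delta_m+1/n=o(\gamma n^{-1/2})$, the bound in (i) reduces to the efficient risk $4Q/n$, up to $o(1/n)$. The price of this is the factor $1/\gamma$ on the other classes.

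## 5 Remarks on the scope of the results

Unequal known variances can be absorbed in the weights. This covers derivatives and diagonal inverse problems.

Weights of both signs can also be handled. Write $Q=Q_+-Q_-$. Replacing by pure noise the coordinates of one sign turns $\tilde Q$ into an estimator of $Q_+$ or of $-Q_-$, with no larger envelope. So Theorem 2.1 holds with a difference of two estimators of the form (1). Non-diagonal forms are not covered.

The envelope cannot be replaced by the risk itself. The constant estimators $1$ and $2$ have zero risk on $\{Q=1\}$ and $\{Q=2\}$ respectively, and (9) would then fail for small $t_0$.

The constants are not optimized. The sets in Theorem 2.3 depend on $\Theta$ and come from the minimax theorem. We make no claim about the cost of computing them.

## 6 Appendix

### 6.1 Gaussian facts

Let $y\sim N_d(\theta,I)$ and $0\le v_i\le1/4$. The noncentral chi-square moment generating function gives
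$$\log E\exp\sum v_i(y_i^2-1)\le2\sum v_i^2+2\sum v_i\theta_i^2 .\tag{11}$$

Let $Z,Z^*$ be standard Gaussian vectors, or Brownian paths, with correlation $\varrho$. We use two cases of hypercontractivity:
$$\|E(F(Z^*)\mid Z)\|_8\le\|F(Z)\|_2\qquad\text{if }\varrho^2=1/7,\tag{12}$$
$$E\,F(Z^*)^2G(Z)^2\ge(EF(Z))^2(EG(Z))^2\qquad\text{if }\varrho=1/2\text{ and }F,G\ge0 .\tag{13}$$
The first is due to Nelson (1973). The second is the reverse inequality of Borell (1982), which Liu, van Handel and Verdú (2020) have applied to testing problems.

We also use the innovation theorem (Liptser and Shiryaev, 2001, Chapter 7). Suppose that $W$ is a Brownian motion plus a bounded adapted drift $\int h\,dt$, and that $W$ is adapted to a smaller filtration $(\mathcal A_t)$. Then $W-\int E(h_t\mid\mathcal A_t)\,dt$ is an $(\mathcal A_t)$-Brownian motion.

### 6.2 A thinning lemma

Put $b(u)=\min(u^2,|u|)$. The next lemma deletes the coordinates whose posterior energy is liable to become large. What remains has small overlap with an independent copy. The conclusion resembles the spread condition of Frankston et al. (2021).

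**Lemma 6.1** *Let $\eta=(\eta_i)_{i\in I}$ be a random vector with finitely many values, and let $Y(t)=t\eta+B(t)$, with $B$ an independent standard Brownian motion. Let $R\ge1$ be an integer. Put $m_i=E(\eta_i^2\mid\mathcal H)$, where $\mathcal H$ is a $\sigma$-field containing the path of $Y$ on $[0,4R]$. Given $p_i>0$ and $\Lambda>0$, there is a set $G\subset I$, a function of $\eta$, with the following properties. For an independent copy $(\eta',G')$ and all integers $k\ge1$,*
$$\Big\|\sum_{i\in G\cap G'}b(\eta_i)b(\eta_i')\Big\|_k\le c(\Lambda+k/R).\tag{14}$$
*Moreover,*
$$E\sum_Ip_i\eta_i^2\le2E\sum_Gp_i\eta_i^2+8\sum_Ip_iE(m_i-p_i)_++4E\Big(\sum_Ip_i(m_i\wedge p_i)-\Lambda\Big)_+ .\tag{15}$$

**Proof** *A process with positive drift.* On $[0,R]$ put $Z(t)=Y(t)-Y(\lfloor t\rfloor)$. Let $\mathcal Y_t$ be generated by the absolute values $|Z_i(s)|$, for $i\in I$ and $s\le t$. Let $\mathcal F_t=\mathcal Y_t\vee\sigma(\eta)$. By Tanaka's formula, $W_i=\int\operatorname{sgn}Z_i\,dY_i$ is $(\mathcal Y_t)$-adapted.

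Under Wiener measure, the sign of $Z_i(t)$ is independent of the path of $|Z_i|$. By Bayes' rule and the innovation theorem, $W_i$ therefore has $(\mathcal F_t)$-drift
$$\beta_i(t)=\eta_i\tanh(\eta_i|Z_i(t)|)\ge0 ,$$
and $(\mathcal Y_t)$-drift $\mu_i(t)=E(\beta_i(t)\mid\mathcal Y_t)$. In each filtration the remainder is a standard Brownian motion.

We need two bounds on $\beta_i$. First, $\beta_i\le\min(|\eta_i|,\eta_i^2|Z_i|)$. Second, $\beta_i\ge\frac12b(\eta_i)(1\wedge|Z_i|)$, and the bound on the Gaussian density gives $E(\log(1\wedge|Z_i(t)|)\mid\eta)\ge-(t-\lfloor t\rfloor)^{-1/2}$. Hence
$$E(\beta_i(t)\mid\eta)\le2\eta_i^2,\qquad\exp\Big\{\frac1R\int_0^RE(\log\beta_i\mid\eta)\,dt\Big\}\ge\frac{b(\eta_i)}{2e^2}.\tag{16}$$

Put $\mu_*=\sum p_i\mu_i$ and
$$w_i=\Big(1+\frac{\mu_i}{32p_i}\Big)^{-1}\Big(1+\frac{\mu_*}{32\Lambda}\Big)^{-1}.$$
These weights are $(\mathcal Y_t)$-adapted, lie in $(0,1]$, and satisfy $\sum(w_i\mu_i)^2\le32^2\Lambda$. Define the following function of $\eta$:
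$$u_i=\exp\Big\{\frac1R\int_0^RE(\log(w_i\beta_i)\mid\eta)\,dt\Big\},$$
with $u_i=0$ if $\eta_i=0$.

*The overlap of $u$.* Fix $k$. Cut $[0,R]$ into consecutive intervals $T_1,\dots,T_k$ of length $\delta=R/k$. Let $V_0=E\,u^{\otimes k}$. This is a symmetric nonnegative array, with $|V_0|^2=E\langle u,u'\rangle^k$. Contract one index at a time by setting
$$V_j(i_{j+1},\dots,i_k)=\Big|\sum_iv_i\int_{T_j}w_i\,dW_i\Big|+\sqrt\delta\,|v|,\qquad v_i=V_{j-1}(i,i_{j+1},\dots,i_k).$$
The vector $v$ is $\mathcal Y_{(j-1)\delta}$-measurable. In the filtration $(\mathcal Y_t)$, the displayed entry has conditional $L^2$ norm at most $|v|(32\delta\sqrt\Lambda+2\sqrt\delta)$. Summing squares over the entries and iterating,
$$EV_k\le|V_0|\,(32\delta\sqrt\Lambda+2\sqrt\delta)^k .\tag{17}$$

In the filtration $(\mathcal F_t)$, the sum inside the modulus equals $\sum_iv_iA_i^j+\sqrt\delta\,|v|N_j$. Here $A^j_i=\int_{T_j}w_i\beta_i\,dt\ge0$, and $N_j=N_j(i_{j+1},\dots,i_k)$ satisfies $E(N_j^2\mid\eta)\le1$. The entry is thus at least $\sum_iv_iA_i^j/(1+|N_j|)$. Iterating,
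$$V_k\ge\sum_{i_1,\dots,i_k}V_0(i_1,\dots,i_k)\prod_{j=1}^k\frac{A^j_{i_j}}{1+|N_j|}.$$

Apply Jensen's inequality to each product, conditionally on $\eta$, and then to each time integral. Since $E(\log(1+|N_j|)\mid\eta)\le\log2$, the product has conditional mean at least $(\delta/2)^k\prod_ju^j_{i_j}$, where
$$u_i^j=\exp\Big\{\frac1\delta\int_{T_j}E(\log(w_i\beta_i)\mid\eta)\,dt\Big\}.$$
Note that $u_i^k$, the $k$th power of $u_i$, is the product over $j$ of these factors. Since $V_0$ is symmetric, we may average over permutations of the indices. The arithmetic–geometric mean inequality then gives
$$E(V_k\mid\eta)\ge(\delta/2)^k\langle V_0,u^{\otimes k}\rangle .$$
So $EV_k\ge(\delta/2)^k|V_0|^2$. Comparing with (17),
$$\|\langle u,u'\rangle\|_k=|V_0|^{2/k}\le\big(64\sqrt\Lambda+4\sqrt{k/R}\big)^2 .\tag{18}$$

*The set $G$.* Define path functionals
$$F_i=\frac1R\int_0^R\Big(\frac{\mu_i}{32p_i}\Big)^{1/2}dt,\qquad F_*=\frac1R\int_0^R\Big(\frac{\mu_*}{32\Lambda}\Big)^{1/2}dt .$$
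Let $G=\{i:E(F_i\mid\eta)\le1\}$ if $E(F_*\mid\eta)\le1$, and $G=\emptyset$ otherwise. Since $\log(1+z)\le\sqrt z$, (16) gives $u_i\ge b(\eta_i)/(2e^4)$ for $i\in G$. With (18), this proves (14).

*The deleted energy.* Let $F\ge0$ be a functional of the path on $[0,R]$, let $g=g(\eta)\ge0$, and let $p>0$. We claim that
$$E\big[g;\,E(F\mid\eta)>1\big]\le2E\big(E(g\mid\mathcal H)-p\big)_++4p\,EF^2 .\tag{19}$$
Put $Y^*(t)=\frac14Y(4t)+\frac{\sqrt3}2B'(t)$, with $B'$ a new Brownian motion. Then $(\eta,Y^*)$ has the law of $(\eta,Y)$. The noise in $Y^*$ has correlation $1/2$ with the Brownian motion $B(4t)/2$.

Let $A$ be the event $\{E(F(Y^*)^2\mid Y)>1/2\}$. It belongs to $\mathcal H$, and $P(A)\le2EF^2$. By (13),
$$\tfrac12P(A^c\mid\eta)\ge E(F(Y^*)^21_{A^c}\mid\eta)\ge E(F\mid\eta)^2\,P(A^c\mid\eta)^2 .$$
So $P(A\mid\eta)\ge1/2$ whenever $E(F\mid\eta)>1$. The left side of (19) is thus at most $2E[E(g\mid\mathcal H);A]$, and (19) follows.

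Apply (19) to $(F_i,\eta_i^2,p_i)$ for each $i$, and to $(F_*,\sum p_i\eta_i^2,\Lambda)$. By (16), $4p_iEF_i^2\le\frac14E\eta_i^2$ and $4\Lambda EF_*^2\le\frac14E\sum p_i\eta_i^2$. Hence
$$E\sum_{i\notin G}p_i\eta_i^2\le\tfrac12E\sum p_i\eta_i^2+2\sum p_iE(m_i-p_i)_++2E\Big(\sum p_im_i-\Lambda\Big)_+ .$$
Write $m_i=m_i\wedge p_i+(m_i-p_i)_+$ in the last term and rearrange, to get (15). ∎

### 6.3 Proof of Theorem 2.3

Put $\tau_i=xa_i/\Delta$, and write
$$\ell(S,\theta)=\sum_{i\in S}a_i\tau_i+\sum_{i\notin S}a_i\theta_i^2$$
for the quantity inside the norm in (6).

Give $\theta$ a finitely supported prior on $\Theta$, and observe $Y(t)=t\theta+B(t)$. We follow the posterior through time, as in stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Let $E_t$ denote expectation given the path up to time $t$. Put
$$X_i(t)=E_t\theta_i^2/\tau_i,\qquad\Psi_l(t)=\sum_i\tau_i^2\min(2^{-l}X_i(t),1),\qquad\Psi=\Psi_0 .$$
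Each $X_i$ is a martingale, so each $\Psi_l$ is a nonnegative supermartingale. The set $\{i:X_i(1)>1\}$ is a function of $y=Y(1)$, and its posterior expected loss is $(\Delta/x)\Psi(1)$. We shall show that
$$E\sqrt{\Psi(1)}\le c\sqrt x .\tag{20}$$

*Step 1: contraction.* Write $\psi=\Psi(0)$. We claim that there is an absolute constant $u_0\ge7^4$ such that, for every finitely supported prior,
$$E\sqrt{\Psi(s)}\le\tfrac12\sqrt\psi\qquad\text{if }\psi\ge u_0x\text{ and }s\ge(x/\psi)^{1/4}.\tag{21}$$

Let $\lambda=\sqrt{x/\psi}\le1$. Fix $t$ and condition on a path up to $t$ for which $\Psi(t)\le16\psi$. Sort the coordinates into the classes
$$I_0=\{X_i(t)\le1\},\qquad I_l=\{2^{l-1}<X_i(t)\le2^l\},\quad l\ge1 .$$
For $i\in I_l$ put $\eta_i=(\lambda2^{-l})^{1/2}\theta_i$ and $p_i=\lambda\tau_i$. Then
$$E_t\sum_ip_i\eta_i^2\ge\lambda^2\Psi(t)/2 .\tag{22}$$

Apply Lemma 6.1 to each nonempty $I_l$, under the posterior at time $t$. Take $R_l=(l+1)^2$, $\Lambda_0=16\lambda^2\psi$, and $\Lambda_l=\sum_{I_l}p_i^2$ for $l\ge1$. The observation of $(\eta_i)_{i\in I_l}$ on $[0,4R_l]$ is obtained by rescaling the increments of $Y$ on $[t,t+s_l]$, where
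$$s_l=4\lambda(l+1)^22^{-l},\qquad\sum_ls_l=48\lambda .$$
So we may let $\mathcal H$ be generated by the path up to $t+s_l$, and then $m_i=p_i2^{-l}X_i(t+s_l)$. Let $G$ be the union of the resulting sets.

We have $\sum\Lambda_l\le32x$ and $\sum1/R_l\le2$. By (14) and the triangle inequality, the overlap $O=\sum_{G\cap G'}b(\eta_i)b(\eta_i')$ satisfies $\|O\|_k\le c_1(x+k)$, with $c_1\ge1$ absolute. With $C=20c_1$,
$$E_te^{O/C}\le1+\sum_{k\ge1}\frac{x^k+k^k}{10^k\,k!}\le e^{x/10}+\sum_{k\ge1}(e/10)^k\le e^x .$$

Split the vector $\eta1_G/\sqrt C$ into two, according to whether $|\eta_i|\le1$ or $|\eta_i|>1$. Both parts lie in $\Theta$, since $\Theta$ is solid. Since $\log\cosh z\le\min(z^2/2,|z|)$, both satisfy the constraint in (2). So $E_t\sum_Ga_i\eta_i^2\le2C\Delta$, that is,
$$E_t\sum_Gp_i\eta_i^2\le2C\lambda x=2C\lambda^3\psi .\tag{23}$$

It remains to bound the last two terms of (15). For $i\in I_l$, the martingale property gives
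$$E_t(2^{-l}X_i(t+s_l)-1)_+=\min(2^{-l}X_i(t),1)-E_t\min(2^{-l}X_i(t+s_l),1).$$
The right side is nonnegative for every $i$, whether or not $i\in I_l$. Therefore
$$\sum_{I_l}p_iE_t(m_i-p_i)_+\le\lambda^2\{\Psi_l(t)-E_t\Psi_l(t+s_l)\}.$$
The last term of (15) vanishes for $l\ge1$. To treat $l=0$, introduce the supermartingale $\Psi_*=\Psi\wedge16\psi$. That term is then at most
$$4\lambda^2E_t(\Psi(t+s_0)-16\psi)_+\le4\lambda^2\{\Psi_*(t)-E_t\Psi_*(t+s_0)\}.$$

Sum (15) over $l$, use (22) and (23), and divide by $\lambda^2/2$. This gives
$$\Psi(t)1\{\Psi(t)\le16\psi\}\le8C\lambda\psi+16\sum_l\{\Psi_l(t)-E_t\Psi_l(t+s_l)\}+8\{\Psi_*(t)-E_t\Psi_*(t+s_0)\}.$$
The right side is always nonnegative, so this holds on every path.

Take expectations and average over $t\in[0,\sqrt\lambda]$. The functions $E\Psi_l$ and $E\Psi_*$ are nonincreasing, with values in $[0,\psi]$. So the average decrement over a lag $s_l$ is at most $\psi s_l/\sqrt\lambda$. The average of $E[\Psi(t);\Psi(t)\le16\psi]$ is therefore at most $(8C+800)\sqrt\lambda\,\psi$. This is at most $\psi/16$ when $u_0$ is large.

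Also $E[\sqrt{\Psi(t)};\Psi(t)>16\psi]\le\sqrt\psi/4$. So the average of $E\sqrt{\Psi(t)}$ over $[0,\sqrt\lambda]$ is at most $\sqrt\psi/2$. This function of $t$ is nonincreasing, and (21) follows.

*Step 2: iteration.* Let $f(t)=E\sqrt{\Psi(t)/x}$ and $u\ge\sqrt{u_0}$. Apply (21) to the posterior at time $t$ when $\Psi(t)\ge u^2x$, and use the supermartingale property otherwise. This gives
$$f(t+u^{-1/2})\le\tfrac12(f(t)+u).$$
So the bound $f\le2u$ improves to $f\le\frac32u$ in time $u^{-1/2}$. Use in turn $u=(4/3)^n\sqrt{u_0}$ for $n=N,\dots,1$, with $N$ large enough that $f(0)\le2u$ at the start. The total time is at most $7u_0^{-1/4}\le1$. Hence $f(1)\le2\sqrt{u_0}$, which is (20).

*Step 3: a single rule.* By (20), the Bayes risk for the loss $\sqrt\ell$ is at most $c\sqrt\Delta$ under every finitely supported prior. The minimax theorem gives, for each finite subset of $\Theta$, a randomized rule with this risk bound on the subset. The action space is finite and the model is dominated, so the randomized rules form a weak* compact set on which each risk is continuous. Hence one rule has $E_\theta\sqrt\ell\le c\sqrt\Delta$ for all $\theta\in\Theta$.

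*Step 4: second moments.* Apply this rule to $y/\sqrt7+\sqrt{6/7}\,z$, with $z$ independent standard Gaussian, and call the result $S^*$. The input is an observation of $\theta/\sqrt7\in\Theta$ at unit noise. So $\ell^*=\ell(S^*,\theta)\le7\ell(S^*,\theta/\sqrt7)$ satisfies $E\sqrt{\ell^*}\le c\sqrt\Delta$. Put
$$S=\{i:P(i\in S^*\mid y)\ge1/2\},\qquad q=4^4\,E(\ell^{*1/4}\mid y)^4 .$$
Given $y$, the event $\{\ell^*\le q\}$ has probability at least $3/4$. For each $i$, the sets $S$ and $S^*$ agree at $i$ with probability at least $1/2$. Both events occur with probability at least $1/4$. Since $\ell$ is a sum over coordinates,
$$\tfrac14\ell(S,\theta)\le E(\ell^*;\ell^*\le q\mid y)\le q .$$
By (12), $\|\ell(S,\theta)\|_2\le4^5(E\sqrt{\ell^*})^2\le c\Delta$.

Finally, remove from $S$ the coordinates with $xa_i>\Delta$. Let $v$ be the restriction of $\theta$ to all such coordinates. A point mass at a vector of squared length at most $x$ satisfies the constraint in (2). If $|v|^2>x$, shrinking $v$ to squared length $x$ would give $D(\Theta,x)>\Delta$. So $|v|^2\le x$ and $Q(v)\le\Delta$. The removal therefore adds at most $\Delta$ to the loss. ∎

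### 6.4 Properties of $D$ and proof of Theorem 2.4

**Lemma 6.2** *Let $\Theta$ and $\Theta^1,\dots,\Theta^M$ be solid.*

*(a) $D(\Theta,x)$ is nondecreasing in $x$, and $D(\Theta,nx)\le nD(\Theta,x)$ for real $n\ge1$.*

*(b) $D(\bigcup\Theta^m,x)\le\sup_w\sum_mw_mD(\Theta^m,x+2\log(1/w_m))$, where $w$ ranges over probability vectors.*

*(c) If a test of $\theta=0$ has level $e^{-x}/16$ and power at least $1/2$ on $\{\theta\in\Theta:Q\ge\rho\}$, then $D(\Theta,x)\le2\rho$.*

*(d) For $x\ge1$, $D(\Theta,x)\le c\sqrt x\,\{D(\Theta,1)+\sup_\Theta\omega\}$.*

**Proof** Two operations on the random vector in (2) are used. Dividing it by $\sqrt n$ replaces $x$ by $x/n$, by convexity of $\log\cosh$ and Jensen's inequality. Conditioning on an event of probability $w$ replaces $x$ by $x+2\log(1/w)$. These give (a) and (b).

For (c), let $n\ge1$ be an integer with $w=P(Q\ge n\rho)>0$. Condition on this event and divide by $\sqrt n$. The test has power at least $1/2$ against the resulting mixture, with random signs. By Cauchy–Schwarz,
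$$\tfrac14\le\tfrac1{16}\exp\{-x+(x+2\log(1/w))/n\}.$$
Hence $w\le2^{-n}$, and $EQ\le2\rho$.

For (d), we may assume $0<\Delta=D(\Theta,1)<\infty$. Take a random vector as in (2), with random signs. The mixture law of $y$ has Kullback–Leibler divergence at most $x$ from $P_0$. Splitting with $\gamma=1/2$ and rescaling gives two independent unit-noise observations of $\vartheta=\theta/\sqrt2$.

From the first, compute the set $S$ of Theorem 2.3 for $(\Theta,1,\Delta)$. Put $A^2=\sum_Sa_i^2$, so that $EA^2\le c\Delta^2$. Denote the second observation by $\tilde y$, and put
$$a_i'=a_i\wedge\frac\Delta{\sqrt x},\qquad H=\frac{\sqrt x}{4\Delta}\sum_Sa_i'(\tilde y_i^2-1)-\frac{xA^2}{8\Delta^2}.$$
By (11), $E_0e^H\le1$. The variational formula for the divergence gives $EH\le x$ under the mixture. Hence $E\sum_Sa_i'\vartheta_i^2\le c\sqrt x\,\Delta$.

In particular, $S_1=\{i\in S:a_i>\Delta/\sqrt x\}$ has $E\sum_{S_1}\vartheta_i^2\le cx$. By Cauchy–Schwarz,
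$$E\sum_{S_1}a_i\vartheta_i^2\le c\sqrt x\,\Big(EA^2+\sup_\Theta\omega^2\Big)^{1/2}.$$
On $S\setminus S_1$ we have $a_i=a_i'$. The expected energy outside $S$ is at most $c\Delta$. Adding the three parts proves (d). ∎

**Proof of Theorem 2.4** Put $r_m=\sqrt{R_m}$ and $r=\max(t_0,\min_m\sqrt{L_m}\,r_m)$. The proof of (4) in Section 3 gives $\omega\le3r_m$ for each $m$, so $\omega\le3r$. By Theorem 2.2(ii), it remains to verify (3) with $K$ absolute.

Let $t\ge r(0)$ and $x=1+\log(t/t_0)$, which is at least the level in (3). The set $\Theta_t$ is the union of the nonempty sets among $\Theta^m=\{r_m\le s_m\}$, where $s_m=t/\sqrt{L_m}$. We claim that, for $h\ge0$,
$$D(\Theta^m,x+h)\le c\,s_m\sqrt{L_m+h}.\tag{24}$$

If $r_m(0)=0$, then $r_m=Q$ and (24) is clear. Otherwise put $x_m=1+\log(s_m/r_m(0))\ge1$. Theorem 2.2(i) gives $D(\Theta^m,x_m)\le3s_m$. Since $x\le x_m+2L_m$, Lemma 6.2(a) gives
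$$D(\Theta^m,x+h)\le2D(\Theta^m,x_m)+2D(\Theta^m,2L_m+h).$$
Lemma 6.2(d) now yields (24).

Finally, $w\log(1/w)\le2w\log m+m^{-2}$ for $0<w\le1$. By Lemma 6.2(b) and (24),
$$D(\Theta_t,x)\le ct\,\sup_w\sum_mw_m\Big(1+\frac{2\log(1/w_m)}{L_m}\Big)\le ct .\qquad∎$$
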